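\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\def\qed{\hfill$\Box$}
\def\HT{\mathbf{HT}}
\def\PT{\mathrm{P}}
\def\NP{\mathrm{NP}}
\def\coNP{\mathrm{coNP}}
\def\SigP{\mathrm{\Sigma}^p_2}
\def\Cons{\textsc{Cons}}
\def\Brave{\textsc{Brave}}
\def\Caut{\textsc{Caut}}
\def\Chk{\textsc{Check}}

\title{A Complexity Classification of Freely Nested Operators in Equilibrium Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cabalar showed that ordered disjunction $\times$ is a derived operator of the logic of Here-and-There, so that it can be nested like any other connective under the answer set semantics. We determine the computational cost of all derived operators. For every finite set of them, deciding whether a propositional theory of freely nested formulas has an answer set is in $\PT$ or complete for $\NP$, $\coNP$ or $\SigP$. No assumption is made on the availability of negation, constraints, choice or truth constants. We also classify cautious reasoning for atoms and brave reasoning for conjunctions of literals. Ordered disjunction has a special place in the result. Unless $\PT=\NP$, there are exactly two maximal classes of operators for which answer sets can be checked in polynomial time: the usual nested expressions, generated by $\wedge,\vee,\neg$, and a class generated by $\times,\leftrightarrow,\neg$, where the check amounts to solving linear equations.
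\end{abstract}

\section{Introduction}

Equilibrium Logic~\cite{Pea97} extends the answer set semantics~\cite{GL88} to arbitrary formulas of the logic of \emph{Here-and-There} ($\HT$). This gives a uniform way of adding a construct to Answer Set Programming: one defines it as a derived operator. Cabalar~\cite{Cab11} did so for the ordered disjunction of Brewka, Niemel\"a and Syrj\"anen~\cite{BNS04}, proving that
\begin{equation}\label{f:x}
F \times G \ := \ F \vee (\neg F \wedge G)
\end{equation}
captures the answer sets among which preferences are then applied. He pointed out that this definition allows $\times$ to be nested with other connectives. He also observed that ordered disjunction in rule heads keeps the complexity of normal programs, whereas regular disjunction is known to raise it to $\SigP$~\cite{EG95}.

These observations lead to a general question. Which derived operators can be nested with each other without reaching the complexity of full Equilibrium Logic, and what does each combination cost? The corresponding question has been studied for classical logic~\cite{Lew79}, default logic~\cite{BMTV12}, autoepistemic logic~\cite{CMTV12} and circumscription~\cite{Tho12}, in each case by going through Post's list~\cite{Pos41} of all closed classes of Boolean functions. No such list is available for $\HT$. Its operators are three-valued and, after renaming truth values, include the functions of Janov and Muchnik~\cite{JM59}, so they form uncountably many closed classes.

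In this paper we answer the question for every finite set of operators in the propositional case. Existence of answer sets is always in $\PT$ or complete for one of $\NP$, $\coNP$ and $\SigP$, and all four cases occur. The same holds for brave reasoning with conjunctions of literals and, dually, for cautious reasoning with atoms. The case is determined by two families of Boolean functions attached to the operators and by the definability of four small patterns. All this can be computed from the truth tables. For the existence problem alone, we must also set apart the languages in which every theory has an answer set, and we give no algorithm for recognising those.

The boundary between the first and the second level of the polynomial hierarchy involves ordered disjunction in an unexpected way. Answer sets can be checked in polynomial time when all operators are definable from $\{\wedge,\vee,\neg\}$, or all are definable from $\{\times,\leftrightarrow,\neg\}$. In every other case the check is $\coNP$-complete.

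Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:two} studies these two languages. Section~\ref{sec:class} proves the classification (Theorem~\ref{th:main}). Section~\ref{sec:flat} shows that free nesting cannot be dropped from it and compares it with earlier results. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We use the three-valued presentation of $\HT$, with values $0<u<1$. An \emph{interpretation} is a pair $\tuple{H,T}$ of sets of atoms with $H\subseteq T$. It gives the value $1$ to the atoms in $H$, the value $u$ to those in $T\setminus H$, and $0$ to the rest. Conjunction is minimum, disjunction is maximum, $\bot=0$ and $\top=1$. The value of $x\rightarrow y$ is $1$ if $x\le y$ and $y$ otherwise. As usual, $\neg x$ is $x\rightarrow\bot$ and $x\leftrightarrow y$ is $(x\rightarrow y)\wedge(y\rightarrow x)$. By \eqref{f:x}, the value of $x\times y$ is $y$ if $x=0$ and $x$ otherwise.

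A \emph{theory} $P$ is a finite set of formulas, and $\tuple{H,T}\models P$ means that all of them have value $1$. By a \emph{model} of $P$ we always mean a classical one, that is, a set $T$ with $\tuple{T,T}\models P$. Borrowing a term from~\cite{LRS97}, we call $U\subseteq T$ \emph{unfounded} for the model $T$ if $\tuple{T\setminus U,T}\models P$. To test this, only the formulas that mention an atom of $U$ need to be inspected.

\begin{definition}[Answer set]
An \emph{answer set}, or equilibrium model, of $P$ is a model with no nonempty unfounded set.\qed
\end{definition}

The \emph{choice formula} $p\vee\neg p$, which is equivalent to $p\times\top$, is a classical tautology whose only effect is to keep $p$ out of every unfounded set.

\subsection{Operators}

An \emph{operator} is the truth function $f:\{0,u,1\}^n\to\{0,u,1\}$ of an $\HT$ formula. Let $s^*$ be the result of replacing $u$ by $1$ in a value or tuple $s$. A function $f$ is an operator iff $f(s^*)=f(s)^*$ for all $s$; the ``if'' direction is the expressive completeness result of~\cite{CF07}.

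Throughout the paper, $B$ is a fixed finite set of operators. The \emph{$B$-formulas} are the atoms and all expressions $f(F_1,\dots,F_n)$ where $f\in B$ and the $F_i$ are $B$-formulas. A \emph{$B$-theory} is a theory of $B$-formulas. We put $B^+=B\cup\{\top,\bot\}$, and say that a function is \emph{definable} (from $B$) if it is the truth function of a $B^+$-formula.

An operator $f$ gives rise to two kinds of Boolean functions.
\begin{itemize}
\item Its \emph{classical part} is its restriction to $\{0,1\}$.
\item For $t\in\{0,1\}^n$ with $f(t)=1$, its \emph{reduct} $f^t$ is obtained by fixing to $0$ the arguments with $t_i=0$ and letting the others range over $\{u,1\}$. The values of $f^t$ lie in $\{u,1\}$. We regard it as a Boolean function, reading $u$ as false and $1$ as true.
\end{itemize}
Every reduct is true when all its arguments are true. For instance, $\vee$ and $\times$ have the same classical part, but at $t=(1,1)$ the reduct of $\vee$ is disjunction and that of $\times$ is the first projection.

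A Boolean function is \emph{affine} if it is a sum of variables and constants modulo~2. We call $B$ \emph{classically monotone} (\emph{classically affine}) if all its classical parts are monotone (affine). If $B$ is not classically monotone, then $\neg$ is definable. Indeed, fixing all arguments but one in a suitable operator gives $g$ with $g(0)=1$ and $g(1)=0$, and then $g(u)=0$.

A \emph{clone} is a set of functions that contains the projections and is closed under composition. We need two facts about Boolean clones, which can be read off the table in~\cite{TV10}.

\begin{theorem}[From~\cite{Pos41}]\label{th:post}
\begin{enumerate}
\item[(i)] Exactly seven Boolean clones contain both constants. Apart from the constants, they consist of the projections, the essentially unary functions, the conjunctions, the disjunctions, the affine functions, the monotone functions, and all functions.
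\item[(ii)] A Boolean clone that contains the constant true, a non-monotone function and a non-affine function contains implication.\qed
\end{enumerate}
\end{theorem}

\subsection{Reasoning problems}

Each of the following problems receives a $B$-theory $P$. Completeness and equivalence of problems refer to polynomial-time many-one reductions.
\begin{itemize}
\item $\Chk(B)$: is a given set $T$ an answer set of $P$?
\item $\Cons(B)$: does $P$ have an answer set?
\item $\Caut(B)$: does a given atom belong to every answer set of $P$?
\item $\Brave(B)$: does a given conjunction of literals hold in some answer set of $P$?
\end{itemize}
The complement of $\Brave(B)$ is the problem of inferring a clause from $P$.

As in other logics~\cite{TV10}, the constant $\top$ can always be replaced by a fresh atom that is also added to the theory as a formula. In $\Chk$ and $\Brave$, we can further replace $\bot$ by a fresh atom that is left out of $T$ or negated in the query. Hence these two problems for $B$ are equivalent to the same problems for $B^+$.

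Conversely, the answer sets of $P$ that omit an atom $p$ are the answer sets of the theory obtained by substituting $\bot$ for $p$. So negative literals can be removed from a query. We therefore regard an instance of $\Brave(B)$ as a $B^+$-theory together with a set $Y$ of \emph{required} atoms.

\section{Two Maximal Languages}\label{sec:two}

We begin with the problem of checking an answer set, which depends on the reducts alone.

\begin{definition}[Light set]
$B$ is \emph{light} if the reducts of its operators are all monotone or all affine.\qed
\end{definition}

Fix a model $T$ of a formula $F$, and let $H$ range over the subsets of $T$. The subformulas that are false in $T$ keep the value $0$. Each true compound subformula gets its value from its true immediate subformulas through a reduct of its main operator. Thus the value of $F$, as a function of $H$, is a composition of reducts. In particular, it is monotone (affine) if all those reducts are.

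\begin{proposition}[Generators]\label{prop:gen}
An operator has only monotone reducts iff it is definable from $\{\wedge,\vee,\neg\}$. It has only affine reducts iff it is definable from $\{\times,\leftrightarrow,\neg\}$.
\end{proposition}
\begin{proof}
The reducts of $\wedge$ and $\vee$ are monotone, those of $\times$ are projections, and that of $\neg$ is constant. Those of $\leftrightarrow$ are a constant and classical equivalence. This gives both ``if'' directions.

For the converse, take an $n$-ary operator $f$ of either kind and $t\in\{0,1\}^n$. Both languages are classically complete, so each has a formula $\delta_t$ that is classically false exactly at $t$. We choose $\delta_t$ to start with $\neg$, so that it never takes the value $u$.

If $f(t)=0$, let $A_t=\bot$. Otherwise, let $A_t$ express $f^t$ on $\{u,1\}$, using the variables that are true in $t$. Since $f^t$ is true on the all-true tuple, we can take for $A_t$ either $\top$, or a combination by $\wedge$ and $\vee$ in the monotone case, or a chain of $\leftrightarrow$ in the affine case.

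At a tuple $s$, the formula $\delta_t\times A_t$ has value $f(s)$ if $s^*=t$, and value $1$ otherwise. The value $1$ is neutral for both $\wedge$ and $\leftrightarrow$. So we obtain $f$ by joining these formulas, for all $t$, with $\wedge$ in the first case and with $\leftrightarrow$ in the second. In the first case $\times$ is eliminated by \eqref{f:x}.\qed
\end{proof}

The first language is that of nested expressions~\cite{LTT99}, and contains all the combinations of ordered and regular disjunction studied in~\cite{Cab11}. The second behaves quite differently.

\begin{example}
For $1\le i,j\le n$, take the formulas $a_{ij}\times\top$, \ $\neg\neg x_j$ \ and
\[
(\neg a_{i1}\times x_1)\leftrightarrow\dots\leftrightarrow(\neg a_{in}\times x_n).
\]
A model consists of all the $x_j$ and an arbitrary matrix $(a_{ij})$ over the two-element field. Its unfounded sets are the sets of $x_j$ that form a vector in the kernel of this matrix. Hence the answer sets correspond to the invertible matrices.\qed
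\end{example}

Outside these languages we can use a version of the saturation technique of Eiter and Gottlob~\cite{EG95}. A 3-CNF has between one and three literals in each clause.

\begin{lemma}\label{lem:sat}
Suppose $B$ is not light. Given a 3-CNF $\psi$ over $V$ and a fresh atom $w$, we can build in polynomial time a $B^+$-theory $K_\psi$ over $V\cup\{w\}$ that has $V\cup\{w\}$ as a model. The nonempty unfounded sets of this model are exactly the sets $\{w\}\cup(V\setminus M)$ where $M$ is a model of $\psi$.
\end{lemma}
\begin{proof}
Consider the Boolean clone generated by the reducts and the constant true. Each of its members is the restriction to $\{u,1\}$ of a definable function. By Theorem~\ref{th:post}(ii), some definable function $x\Rightarrow y$ acts as implication on $\{u,1\}$.

Let $K_\psi$ contain $w\Rightarrow v$ for each $v\in V$. Let it also contain each clause of $\psi$, rewritten with $v\Rightarrow w$ for $\neg v$ and $(F\Rightarrow w)\Rightarrow G$ for $F\vee G$. These formulas have bounded size, and they have value $1$ when all atoms do. Now let the atoms range over $\{u,1\}$. If $w=1$, the formulas $w\Rightarrow v$ force every atom to be $1$. If $w=u$, they hold automatically, and the other formulas say that the atoms with value $1$ form a model of $\psi$.\qed
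\end{proof}

\begin{theorem}\label{th:check}
$\Chk(B)$ is in $\PT$ if $B$ is light, and is $\coNP$-complete otherwise.
\end{theorem}
\begin{proof}
Membership in $\coNP$ is clear. Let $T$ be a model. If the reducts are monotone, every subset of an unfounded set is unfounded, so it suffices to test singletons. If they are affine, each formula imposes a homogeneous linear equation on the characteristic vector of $U$. The coefficient of $p$ is found by evaluating the formula with $U=\{p\}$. Gaussian elimination then decides whether there is a nonzero solution. If $B$ is not light, $V\cup\{w\}$ is an answer set of $K_\psi$ iff $\psi$ is unsatisfiable.\qed
\end{proof}

\section{The Classification}\label{sec:class}

The cost of finding a candidate to be checked depends on the four patterns below. A function has a pattern if it takes the two values shown, whatever its other values are.
\[
\begin{array}{l@{\qquad}l@{\quad}l@{\qquad}l}
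\text{pattern} & \text{values} & & \text{example}\\ \hline
\text{\emph{double negation}} & D(0)=0 & D(u)=1 & \neg\neg x\\
\text{\emph{guess}} & G(u,0)=u & G(0,1)=1 & x\times y\\
\text{\emph{positive switch}} & S(1,u)=u & S(0,u)=1 & x\rightarrow y\\
\text{\emph{negative switch}} & S(0,u)=u & S(1,u)=1 & x\times y
\end{array}
\]
Intuitively, a positive switch supports its second argument when the first is true, and a negative switch does so when the first is false. The only double negation is $\neg\neg x$. We say that $B$ \emph{has} a pattern if some definable function has it. This is easy to decide. For instance, $B$ has a guess iff the pair $(u,1)$ can be generated from $(u,0)$ and $(0,1)$ by applying the operators of $B^+$ coordinatewise.

\begin{definition}[Narrow and greedy sets]
$B$ is \emph{narrow} if at least one of the following holds:
\begin{enumerate}
\item[(N1)] $B$ has no guess;
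\item[(N2)] $B$ has no positive switch, and its nonconstant classical parts are all conjunctions of variables or all essentially unary;
\item[(N3)] $B$ has no switch of either kind and no double negation.
\end{enumerate}
$B$ is \emph{greedy} if all its reducts are monotone, it has no negative switch, and it is classically monotone or classically affine.\qed
\end{definition}

\subsection{Truth constants}

We first relate $\Cons$ and $\Caut$ to $\Brave$. Call $B$ \emph{coherent} if every $B$-theory has an answer set. This can only happen if $f(1,\dots,1)=1$ for all $f\in B$, since otherwise $\{p,f(p,\dots,p)\}$ has no model. The next lemma shows that any failure of coherence can take the place of $\bot$, even when no $B$-formula is equivalent to $\bot$.

\begin{lemma}\label{lem:bot}
The complement of $\Caut(B)$ is equivalent to $\Cons(B^+)$. If $B$ is not coherent, then so is $\Cons(B)$.
\end{lemma}
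\begin{proof}
We already know how to remove $\top$. The first claim follows by exchanging the query atom with $\bot$, using a fresh query atom in the reduction from $\Cons(B^+)$.

For the second, fix an inclusion-minimal $B$-theory $P_0$ without answer sets. It is nonempty, so we can pick $Z\in P_0$, and then $Q=P_0\setminus\{Z\}$ has an answer set. Every answer set of $Q$ falsifies $Z$, as it would otherwise be an answer set of $P_0$. Given a $(B\cup\{\bot\})$-theory $P$ that shares no atoms with $P_0$, form $P'$ by substituting $Z$ for $\bot$ in $P$ and adding $Q$.

Suppose a model $T$ of $P'$ satisfies $Z$. Its restriction to the atoms of $P_0$ is then a model of $P_0$, and so has a nonempty unfounded set $U$. In $\tuple{T\setminus U,T}$, the formula $Z$ and the formulas of $Q$ keep the value $1$, and the atoms of $P$ keep their values. Hence $U$ is unfounded in $P'$ too, and $T$ is not an answer set.

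If instead $T$ falsifies $Z$, then $Z$ has value $0$ in every $\tuple{H,T}$, and $P'$ evaluates exactly as $P\cup Q$ does. So the answer sets of $P'$ are the unions of an answer set of $P$ with one of $Q$.\qed
\end{proof}

\begin{lemma}\label{lem:dn}
If $B$ has double negation, $\Cons(B^+)$ is equivalent to $\Brave(B)$. Otherwise:
\begin{enumerate}
\item[(i)] $B$ is classically monotone;
\item[(ii)] if $U$ is unfounded for a model $T$ of a $B^+$-theory, then $T\setminus U$ is a model;
\item[(iii)] $\Cons(B^+)$ is in $\PT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Requiring an atom $p$ has the same effect as adding $\neg\neg p$, which proves the first claim. Without double negation, $\neg$ is not definable, and (i) follows. For (ii), take a formula of the theory and substitute $x$ for the atoms in $U$, $\top$ for those in $T\setminus U$, and $\bot$ for the rest. The result $D(x)$ has $D(u)=1$, and therefore $D(0)=1$. By (ii), every minimal model is an answer set. So an answer set exists iff a model exists, which by (i) happens iff the set of all atoms is a model.\qed
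\end{proof}

\subsection{Upper bounds}

In the absence of switches, an unfounded set can be moved from one model to another.

\begin{lemma}\label{lem:move}
Let $T$ and $T'$ be models of a $B^+$-theory, and let $U\subseteq T\cap T'$ be unfounded for $T$. Then $U$ is unfounded for $T'$ in each of these cases:
\begin{enumerate}
\item[(a)] $B$ has no positive switch and $T\subseteq T'$;
\item[(b)] $B$ has no negative switch and $T'\subseteq T$;
\item[(c)] $B$ has no negative switch and $\neg$ is definable.
\end{enumerate}
\end{lemma}
\begin{proof}
Otherwise, some formula has value $1$ in $\tuple{T\setminus U,T}$ and value $u$ in $\tuple{T'\setminus U,T'}$. Substitute $y$ for the atoms in $U$, $\top$ for the other atoms in $T\cap T'$, and $\bot$ for those outside $T\cup T'$. In case (a), substituting $x$ for the atoms in $T'\setminus T$ gives a positive switch $S(x,y)$. In cases (b) and (c), substituting $x$ for the atoms in $T\setminus T'$ and $\neg x$ for those in $T'\setminus T$, if there are any, gives a negative switch.\qed
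\end{proof}

\begin{proposition}[Narrow sets]\label{prop:narrow}
If $B$ is narrow, $\Brave(B)$ is in $\coNP$. If $B$ is also light, $\Brave(B)$ is in $\PT$.
\end{proposition}
\begin{proof}
Given $P$ and $Y$, we compute in polynomial time a set $T_0$ with the following property: if some answer set $T$ contains $Y$, then $T_0$ is an answer set containing $Y$. Both claims then follow from Theorem~\ref{th:check}. In the argument we assume that such a $T$ exists. If a model sought below does not exist, the instance is rejected.

\smallskip\noindent\emph{Case (N1).} We first show that every $f\in B^+$ satisfies
\begin{equation}\label{f:hit}
\text{if } f(s)=u,\ t\in\{0,1\}^n \text{ and } f(t)=1, \text{ then } s_i=u \text{ and } t_i=1 \text{ for some } i.
\end{equation}
Suppose that $t_i=0$ whenever $s_i=u$. If $B$ is classically monotone, we may raise all the other entries of $t$ to $1$. Put $x$ at the positions with $s_i=u$. At any other position $i$, put whichever of $\bot,\top,y,\neg y$ has value $s_i$ for $y=0$ and value $t_i$ for $y=1$. We need $\neg y$ only if $B$ is not classically monotone, and then it is definable. The resulting function has $G(u,0)=f(s)=u$ and $G(0,1)=f(t)=1$, contrary to (N1).

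Next, we assign a set of atoms $e(F)$ to each formula, bottom up. For an atom, $e(p)=\{p\}$. For $F=f(F_1,\dots,F_n)$, an atom $p$ is in $e(F)$ iff every $t\in\{0,1\}^n$ with $f(t)=1$ has a position $i$ with $t_i=1$ and $p\in e(F_i)$. By induction, every model of $F$ contains $e(F)$. By induction and \eqref{f:hit}, if $F$ has value $u$ in an interpretation where $p$ is the only atom with value $u$, then $p\in e(F)$.

Let $T_0=\bigcup_{F\in P}e(F)$. The first property gives $T_0\subseteq T$. For $p\in T$, the set $\{p\}$ is not unfounded, so some $F\in P$ has value $u$ in $\tuple{T\setminus\{p\},T}$. The second property gives $p\in T_0$. Thus $T_0=T$.

\smallskip\noindent\emph{Case (N2).} Each formula is classically equivalent to a constant or a conjunction of literals, which can be computed bottom up. So we can compute the least model $T_0$ that contains $Y$. As $T_0\subseteq T$, Lemma~\ref{lem:move}(a) shows that every unfounded set for $T_0$ is unfounded for $T$, and hence empty.

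\smallskip\noindent\emph{Case (N3).} By Lemma~\ref{lem:dn}(i), models are closed under supersets. By deleting atoms one at a time, we find a set $T_0$ that is minimal among the models containing $Y$. Let $U$ be unfounded for $T_0$. By Lemma~\ref{lem:dn}(ii), $T_0\setminus U$ is a model, and so is $(T_0\setminus U)\cup Y$. Minimality gives $U\subseteq Y\subseteq T$. Lemma~\ref{lem:move}(a) now moves $U$ from $T_0$ to the model $T_0\cup T$, and Lemma~\ref{lem:move}(b) moves it from there to $T$. So $U$ is empty.\qed
\end{proof}

\begin{proposition}[Greedy sets]\label{prop:greedy}
If $B$ is greedy, $\Brave(B)$ is in $\PT$.
\end{proposition}
\begin{proof}
Find a model $T\supseteq Y$, and reject if there is none. If $B$ is classically monotone, we take the set of all atoms. Otherwise $B$ is classically affine and $\neg$ is definable, and we take any such model, found by Gaussian elimination.

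Accept if $T$ is an answer set. If it is not, some singleton $\{p\}$ is unfounded, because the reducts are monotone. By Lemma~\ref{lem:move}(b) or (c), this singleton is unfounded for every model containing $p$, so no answer set contains $p$. Reject if $p\in Y$. Otherwise, substitute $\bot$ for $p$ and repeat with one atom fewer.\qed
\end{proof}

\subsection{Lower bounds}

We now show that all other sets are hard. The reductions use choice formulas and two small theories.

\begin{lemma}\label{lem:choice}
If $B$ has a guess, allowing choice formulas as additional members of the theory does not change the complexity of $\Brave(B)$.
\end{lemma}
\begin{proof}
Replace each $c\vee\neg c$, one at a time, by $G(c,y)$ and $G(y,c)$, where $G$ is a guess and $y$ is fresh. Given an answer set of the old theory, add $y$ to it iff it omits $c$. The result is a model of the new theory. As $G(u,0)=u$, its unfounded sets avoid $c$ and $y$. So they are unfounded in the old theory, and hence empty. Conversely, removing $y$ from an answer set of the new theory leaves a model of the old one. Its unfounded sets avoid $c$ and $y$, so they are unfounded in the new theory, and hence empty.\qed
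\end{proof}

From now on we allow choice formulas. The first theory lets an atom $c$ support a required atom $d$ by being false.

\begin{lemma}\label{lem:gate}
Suppose $B$ is not narrow, and has a negative switch or a non-monotone reduct. Then there is a theory $N(c,d)$ over $\{c,d\}$ such that:
\begin{enumerate}
\item[(n1)] $\{d\}$ is a model with no nonempty unfounded set;
\item[(n2)] $\{c,d\}$ is a model with exactly one nonempty unfounded set, namely $\{d\}$ if $B$ has a negative switch, and $\{c,d\}$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
If $B$ has a negative switch $S$, take $N(c,d)=\{c\vee\neg c,\ S(c,d)\}$.

Suppose it has none, and let $G$ be a guess, which exists because (N1) fails. We claim that $\chi(x)=x\vee\neg x$ is definable, so that it may be nested. If $\neg$ is definable, then $\chi(x)=G(x,\neg x)$. Otherwise $B$ is classically monotone, so $G(1,1)=1$ and $G(u,1)\in\{u,1\}$. If $G(u,1)$ were $1$, then $G(y,x)$ would be a negative switch. Thus $G(u,1)=u$ and $\chi(x)=G(x,\top)$.

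A non-monotone reduct has value $1$ at some tuple $s$ and value $u$ at some $s'\ge s$. Put $x$ where both tuples are $u$, put $y$ where they differ, and put $\top$ where both are $1$. This gives a definable $L(x,y)$ with
\begin{equation}\label{f:L}
L(u,u)=L(1,1)=1,\qquad L(u,1)=u.
\end{equation}
Let $N(c,d)=\{L(\chi(c),\chi(d)),\ L(\chi(d),\chi(c))\}$. An interpretation satisfies this theory iff it gives the value $u$ to both $c$ and $d$ or to neither.\qed
\end{proof}

The second theory demands that one of several atoms be true. When the unfounded set in (n2) contains $c$, this must be done without supporting those atoms.

\begin{lemma}\label{lem:or}
Under the hypotheses of Lemma~\ref{lem:gate}, for each $k\in\{1,2,3\}$ there is a theory $O(c_1,\dots,c_k)$ with the properties below. It may have further, \emph{private} atoms, some of them required, and we only consider models containing the required ones. For a model $T$, write $C_T=T\cap\{c_1,\dots,c_k\}$.
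\begin{enumerate}
\item[(o1)] Every model $T$ with $C_T=\emptyset$ has a nonempty unfounded set of private atoms.
\item[(o2)] Every nonempty subset of $\{c_1,\dots,c_k\}$ is $C_T$ for some model $T$ that has no nonempty unfounded set of private atoms.
\item[(o3)] If $B$ has no negative switch, every subset of $C_T$ is unfounded, for every model $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $B$ has a positive switch $S$. Take a required private atom $d$ and the formulas $S(c_j,d)$ for $j=1,\dots,k$. Every set containing $d$ is a model, and $\{d\}$ is unfounded iff all the $c_j$ are false. This gives (o1) and (o2). Property (o3) holds if $S(u,1)=1$. If $S(u,1)=u$ and $B$ has no negative switch, we use
\[
S'(x,y)=L(S(x,y),\chi(x))
\]
instead of $S$, with $L$ and $\chi$ from the previous proof. By \eqref{f:L}, $S'$ is a positive switch with $S'(u,1)=1$.

Now suppose that $B$ has no positive switch. As (N2) fails, Theorem~\ref{th:post}(i) shows that the clone generated by the classical parts of $B^+$ contains disjunction or exclusive disjunction.

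In the first case, let $F$ be a $B^+$-formula classically equivalent to $c_1\vee\dots\vee c_k$. If $B$ has double negation, the theory $\{\neg\neg F\}$ has all three properties. If not, then $B$ has a negative switch because (N3) fails. So (o3) is void, and $\{F\}$ suffices.

In the second case, $\neg$ is definable. Let $X$ be a definable function whose classical part is exclusive disjunction. Take private atoms $c'_1,\dots,c'_k$ and a required private atom $d$, and let $O$ consist of the formulas $\neg\neg X(c_j,c'_j)$ and the theories $N(c'_j,d)$. In every model, $c'_j$ is true iff $c_j$ is false. If all the $c'_j$ are true, the union of the $k$ sets given by (n2) is unfounded, which proves (o1). If some $c'_j$ is false, an unfounded set avoids $d$ by (n1), and then avoids all private atoms by (n2). This proves (o2). Finally, (o3) holds because the $c_j$ occur only under negation.\qed
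\end{proof}

In the next two proofs, each copy of $O$ has its own private atoms. We use the following observation. Suppose $U$ contains no private atoms, and any argument of a copy of $O$ that lies in $U$ comes from a set given by (n2). Then $U$ violates no copy of $O$. Indeed, if $B$ has a negative switch then $U$ contains no atom of such a copy, and otherwise (o3) applies.

\begin{proposition}\label{prop:np}
If $B$ is neither narrow nor greedy, $\Brave(B)$ is $\NP$-hard.
\end{proposition}
\begin{proof}
We reduce from satisfiability of a 3-CNF $\varphi$. Suppose first that all reducts are monotone and $B$ has no negative switch. As $B$ is not greedy, it is neither classically monotone nor classically affine. By Theorem~\ref{th:post}(i), each clause of $\varphi$ is classically equivalent to a $B^+$-formula of bounded size. Take these formulas and add a choice formula for each atom. The answer sets are then the models of $\varphi$.

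In the remaining case, Lemmas~\ref{lem:gate} and~\ref{lem:or} apply. For each variable $x$, take atoms $c_x$ and $c_{\neg x}$, a required atom $d_x$, and the theories $N(c_x,d_x)$ and $N(c_{\neg x},d_x)$. For each clause with distinct literals $\ell_1,\dots,\ell_k$, add $O(c_{\ell_1},\dots,c_{\ell_k})$.

Given an assignment satisfying $\varphi$, make $c_\ell$ true iff $\ell$ is true, make each $d_x$ true, and choose the private atoms by (o2). This is a model. An unfounded set avoids each $d_x$ by (n1), then avoids each $c_\ell$ by (n2), and so is empty by (o2).

Conversely, let $T$ be an answer set containing the required atoms. If $T$ contained both $c_x$ and $c_{\neg x}$, the union of the two sets given by (n2) would be unfounded, by the observation above. So the literals $\ell$ with $c_\ell\in T$ are consistent. By (o1), each clause contains one of them.\qed
\end{proof}

\begin{proposition}\label{prop:sigma}
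If $B$ is neither narrow nor light, $\Brave(B)$ is $\SigP$-hard.
\end{proposition}
\begin{proof}
Since $B$ has a non-monotone reduct, Lemmas~\ref{lem:gate} and~\ref{lem:or} apply. We reduce from the following $\SigP$-complete problem: given a 3-CNF $\psi$ and some of its variables $x_1,\dots,x_n$, is there an assignment $\alpha$ to these variables that does not extend to a model of $\psi$?

Form $\psi'$ by adding fresh variables $x'_i$ and the clauses $x_i\vee x'_i$ and $\neg x_i\vee\neg x'_i$. With fresh atoms $c_i$ and $c'_i$, take the theory
\[
K_{\psi'}\ \cup\ \bigcup_{i=1}^n \big(\,N(c_i,x_i)\cup N(c'_i,x'_i)\cup O(c_i,c'_i)\,\big).
\]
We require $w$ and all variables of $\psi'$, as well as the required private atoms.

Suppose $\alpha$ does not extend to a model of $\psi$. Make exactly one of $c_i,c'_i$ false, namely $c_i$ if $\alpha(x_i)$ is true and $c'_i$ otherwise. Make all required atoms true, and choose the private atoms by (o2). Let $U$ be unfounded for this model. By (n1), $U$ omits $x_i$ if $\alpha(x_i)$ is true, and omits $x'_i$ otherwise. If $U$ contained an atom of $K_{\psi'}$, Lemma~\ref{lem:sat} would therefore give a model of $\psi'$ that extends $\alpha$. So $U$ contains no such atom. By (n2) it contains no $c_i$ or $c'_i$ either, and by (o2) it is empty.

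Conversely, let $T$ be an answer set containing the required atoms. By (o1), $T$ contains $c_i$ or $c'_i$ for each $i$. Let $\alpha(x_i)$ be true iff $c_i\notin T$, and suppose $\alpha$ extends to a model of $\psi$, and thus to a model $M$ of $\psi'$. Let $U_0$ be the nonempty set that Lemma~\ref{lem:sat} associates with $M$. If $x_i\in U_0$, then $\alpha(x_i)$ is false, so $c_i\in T$. If $x'_i\in U_0$, then $\alpha(x_i)$ is true, so $c_i\notin T$ and $c'_i\in T$. Hence (n2) applies to every copy of $N$ that $U_0$ meets. Add the sets it gives to $U_0$. The result is unfounded in $K_{\psi'}$, in every copy of $N$ and, by the observation, in every copy of $O$. This contradicts the choice of $T$.\qed
\end{proof}

\begin{theorem}[main theorem]\label{th:main}
Let $B$ be any finite set of $\HT$ operators. Then $\Brave(B)$ is:
\begin{enumerate}
\item in $\PT$, if $B$ is light and is narrow or greedy;
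\item $\NP$-complete, if $B$ is light and is neither narrow nor greedy;
\item $\coNP$-complete, if $B$ is narrow and not light;
\item $\SigP$-complete, if $B$ is neither narrow nor light.
\end{enumerate}
The same four statements hold for the complement of $\Caut(B)$ if $B$ has double negation, and otherwise $\Caut(B)$ is in $\PT$. They hold for $\Cons(B)$ if $B$ has double negation and is not coherent, and otherwise $\Cons(B)$ is in $\PT$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:check}, $\Brave(B)$ is always in $\SigP$, and is in $\NP$ when $B$ is light. The other upper bounds are Propositions~\ref{prop:narrow} and~\ref{prop:greedy}. Hardness in cases 2 and 4 is given by Propositions~\ref{prop:np} and~\ref{prop:sigma}. In case 3 it follows from Lemma~\ref{lem:sat}, by requiring $V\cup\{w\}$. The claims on $\Caut$ and $\Cons$ follow from Lemmas~\ref{lem:bot} and~\ref{lem:dn}, together with the fact that $\Cons(B)$ is trivial for coherent $B$.\qed
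\end{proof}

The statement is simplest in the presence of ordered disjunction. This operator is both a guess and a negative switch, and its classical part is disjunction. So a set from which it is definable is neither narrow nor greedy. With Proposition~\ref{prop:gen} we obtain the following.

\begin{corollary}\label{cor:x}
Suppose that $\neg\in B$ and that $\times$ is definable from $B$. Then $\Cons(B)$ is $\NP$-complete if all operators of $B$ are definable from $\{\wedge,\vee,\neg\}$, or all are definable from $\{\times,\leftrightarrow,\neg\}$. Otherwise it is $\SigP$-complete. In particular, adding to either language a single operator not definable in it gives a $\SigP$-complete problem.\qed
\end{corollary}

\begin{example}
All four cases occur for $\Cons$.
\begin{itemize}
\item $\{\wedge,\neg\}$ is light. It has no guess, since a formula with value $u$ at $(u,0)$ has its first variable as a conjunct. So $\Cons$ is in $\PT$, although classical satisfiability is $\NP$-complete.
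\item $\{\leftrightarrow,\neg\}$ is light and has a non-monotone reduct. It has the guess $x\leftrightarrow\neg y$, which is classically an exclusive disjunction, and it has double negation. So $\Cons$ is $\NP$-complete, although classical satisfiability is in $\PT$.
\item The single operator $f(x,y)=(x\rightarrow y)\wedge\neg\neg x\wedge\neg\neg y$ is not light. It has no guess, since a formula built from it is false as soon as one of its atoms is. As $f(p,p)$ is $\neg\neg p$, which has no answer set, $\Cons$ is $\coNP$-complete.
\item $\{\rightarrow\}$ is not light, and has a positive switch and the guess $\neg y\rightarrow x$. The formula $(p\rightarrow q)\rightarrow p$ has no answer set. So $\Cons$ is $\SigP$-complete, even without $\bot$.\qed
\end{itemize}
\end{example}

\section{Operators without Nesting}\label{sec:flat}

Call a theory \emph{flat} if each of its formulas is an operator applied to atoms. The proofs above use nesting at several points, and the next result shows that the four-way classification depends on it. Unique SAT is the problem of deciding whether a CNF has exactly one model.

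\begin{proposition}\label{prop:flat}
There is an operator $q$ such that the existence of answer sets for flat $\{q\}$-theories is equivalent to Unique SAT.
\end{proposition}
\begin{proof}
Call a subset of $\{x_1,x'_1,x_2,x'_2,x_3,x'_3\}$ \emph{legal} if it contains exactly one atom of each pair $x_i,x'_i$ and at least one unprimed atom. At $\tuple{H,T}$, let $q$ have value $0$ if $T$ is not legal. If $T$ is legal, let $q$ have value $1$ when $H=T\cap T'$ for some legal $T'$, and value $u$ otherwise.

Take a 3-CNF $\varphi$ whose clauses have exactly three literals, possibly repeated. Introduce an atom for each literal, and apply $q$ to the three literals of each clause, each followed by its complement. The models of this theory correspond to those of $\varphi$. A subset of a model is unfounded iff flipping its literals gives a model of $\varphi$ again. So there is an answer set iff $\varphi$ has exactly one model. Unique SAT reduces to this case by the usual parsimonious conversion to 3-CNF.

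Conversely, let $P$ be a flat $\{q\}$-theory, and consider only the atoms that occur in it. Let $T$ be an answer set and $T'$ a model. Then $\tuple{T\cap T',T}\models P$, so $T\subseteq T'$. Each atom has a partner that takes the opposite value in every model, so $T=T'$. Thus $P$ has an answer set iff exactly one interpretation $\tuple{H,T}$ satisfies it. This condition reduces to Unique SAT by a parsimonious encoding.\qed
\end{proof}

Unique SAT is in $\mathrm{DP}$, but is not in $\mathrm{coDP}$ unless the polynomial hierarchy collapses~\cite{CKR95}. Barring such a collapse, it therefore falls in none of the four cases of Theorem~\ref{th:main}.

\subsection{Comparison}

Existence of answer sets is known to be $\SigP$-complete for disjunctive programs~\cite{EG95} and for arbitrary theories~\cite{PTW09}. Ferraris~\cite{Fer11} showed that implications in rule bodies already cause this complexity when heads are not disjunctive. Definability among the usual $\HT$ connectives was studied by Aguado et al.~\cite{ACPPV15}. These results concern particular languages.

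The closest classifications for answer sets are due to Truszczy\'nski~\cite{Tru11} and to Alviano and Faber~\cite{AF13}. The former gives a trichotomy into $\PT$, $\NP$ and $\SigP$ for classes of disjunctive programs defined by the number of atoms in each part of a rule, and remarks that it is unclear whether semantically defined classes could be treated usefully. The latter locates the complexity boundary for generalised atoms in rule bodies, under the FLP semantics, at convexity. Both keep the rule format, whereas our languages are given by arbitrary truth functions and are closed under nesting. Neither setting includes the other. For instance, the programs of~\cite{BNS04} use implication only at the top level, so they are not the class of all $B$-theories for any $B$.

The form of our question, and the use of Post's theorem to answer it, come from~\cite{Lew79,BMTV12,CMTV12,Tho12}. In those works the connectives are Boolean. Here each operator carries a classical part and a family of reducts, and the four patterns are needed to describe how these interact.

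\section{Conclusions}\label{sec:conc}

We have classified four reasoning problems of propositional Equilibrium Logic for every finite set of freely nested operators. Although the operators form uncountably many closed classes, existence of answer sets is always in $\PT$ or complete for $\NP$, $\coNP$ or $\SigP$. The classification also explains the low cost of ordered disjunction: its reducts are projections, so it belongs to both maximal light languages. With equivalence and negation it generates one of them, and the same combination with regular disjunction is $\SigP$-complete.

Three questions remain open. First, we do not know whether coherence is decidable from the truth tables. This matters only for identifying the case of $\Cons(B)$ when all operators of $B$ are true on the all-true tuple. Second, brave reasoning about a single atom is covered by Theorem~\ref{th:main} when $B$ has double negation and is not coherent, since it then lies between $\Cons(B)$ and $\Brave(B)$, but we have not classified it for the other sets. Third, like~\cite{Cab11}, we have considered answer sets before any preference relation is applied, and the cost of selecting preferred ones for each set of operators is still to be determined.

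\end{document}
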